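# A SPECTRAL CRITERION FOR ORDER CONVERGENCE IN QUADRATIC MINIMIZATION WITH COUNTABLE ORDER PRESERVING CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the $W$-mapping iteration for minimizing $\frac12\langle Ax,x\rangle-\langle u,x\rangle$ over the common fixed points of countably many order preserving nonexpansive mappings. The Hilbert space is separable, infinite dimensional and ordered by a self-dual cone, and the strongly positive operator $A$ need not respect the order. For regular step sizes, such as $n^{-p}$ with $0<p<1$, we prove that the iteration converges in order for all cones and all data if and only if $A$ is a scalar plus a compact operator whose singular values satisfy $\sum s_k/k<\infty$. In $L^2$, order convergence is dominated almost everywhere convergence. For every $A$, we also determine the worst-case growth of the maximal function up to constant factors.

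*2020 Mathematics Subject Classification.* 47H09, 47H07, 47J25, 47B10.
*Key words and phrases.* Quadratic minimization, $W$-mapping, almost everywhere convergence, self-dual cone, Macaev ideal.

## 1. Introduction

Let $A$ be a strongly positive operator on a real Hilbert space $H$ and let $u\in H$. Given nonexpansive mappings $T_1,T_2,\dots$ with a common fixed point, consider the problem

$$\min\Big\{\tfrac12\langle Ax,x\rangle-\langle u,x\rangle : x\in\bigcap_{n=1}^\infty F(T_n)\Big\}.\tag{P}$$

Yamada, Ogura, Yamashita and Sakaniwa [15] and Xu [14] gave iterative methods for finitely many mappings. For countably many, Kirihara, Kurokawa and Takahashi [8] used the $W$-mappings $W_n$ of [12] in the iteration

$$x_{n+1}=\beta_nu+(I-\beta_nA)W_nx_n.\tag{1.1}$$

They proved convergence in norm to the solution $z$ of (P). See also [17] for more general weights.

In image recovery we have $H=L^2$, and it is natural to ask whether $x_n\to z$ almost everywhere. Many standard constraints are given by order preserving mappings: upper and lower bounds, prescribed supports and conditional expectations are examples. The operator $A$, however, has no reason to respect the order. If $A=cI+G^*G$ with a blurring operator $G$, then $I-\beta A$ is in general not order preserving. This leads to our question. *For which $A$ do order preserving constraints always give pointwise convergence of (1.1), however $H$ is realized as a function space?*

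On the other hand, pointwise convergence is a classical subject of ergodic theory. Akcoglu [1] proved it for Cesàro means of positive linear contractions, and noncommutative versions are studied in [6], [5], [16]. Krengel [9] showed that it fails for Cesàro means of nonlinear order preserving mappings. Lin and Wittmann [11] and Wittmann [13] recovered it for certain order preserving mappings on $L^1$ by using recursively defined averages. These results contain no operator $A$.

In this paper, we answer the question for step sizes satisfying the regularity condition (B) of Section 2. We allow any order given by a self-dual cone. Let $H$ be separable and infinite dimensional, let $c$ be a point of the essential spectrum of $A$, and let $s_k$ be the approximation numbers of $A-cI$. We show that (1.1) converges in order for all cones and all order preserving constraints if and only if

$$\sum_{k=1}^\infty\frac{s_k}{k}<\infty$$

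(Theorem 4.2). If the series diverges, then obstacle constraints in a suitable realization of $H$ as $L^2$ make the iterates unbounded almost everywhere on an interval. For every $A$, the best constant in the maximal inequality for $x_1,\dots,x_N$, taken over all cones and data, is comparable to

$$1+\sum_{k\le\log_2(1/\beta_N)}\frac{s_k}{k}$$

(Theorem 4.3).

The condition $\sum s_k/k<\infty$ defines the Macaev ideal, known from the theory of triangular truncation and factorization [4]. For the link between triangular truncation and almost everywhere convergence, see [10]. We borrow the dyadic argument of Rademacher and Menshov, and our examples rest on the logarithmic singularity behind Menshov's divergent series; see [7].

## 2. Preliminaries

A bounded self-adjoint operator $A$ is *$\gamma$-strongly positive*, where $\gamma>0$, if $\langle Ax,x\rangle\ge\gamma\|x\|^2$ for all $x$. Then $\|I-tA\|\le1-\gamma t$ for $0\le t\le1/\|A\|$. Put $f(x)=\frac12\langle Ax,x\rangle-\langle u,x\rangle$. The minimizer $z$ of $f$ on a nonempty closed convex set $D$ is the unique point of $D$ with

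$$\langle Az-u,x-z\rangle\ge0\quad(x\in D).\tag{2.1}$$

Hence it is a $1/\gamma$-Lipschitz function of $u$. We write $F(T)$ for the fixed point set of $T$. We use the demiclosedness principle [2]: if $T$ is nonexpansive, $y_i\rightharpoonup y$ and $y_i-Ty_i\to0$, then $y\in F(T)$.

Throughout, we fix weights $0<\alpha_n\le b<1$, and $T_1,T_2,\dots:H\to H$ are nonexpansive with a common fixed point. Put

$$U_{n,n+1}=I,\qquad U_{n,k}=\alpha_kT_kU_{n,k+1}+(1-\alpha_k)I,\qquad W_n=U_{n,1}.$$

By [12], $Wx=\lim_nW_nx$ exists, $W$ is nonexpansive and $F(W)=\bigcap_nF(T_n)$. Since $\|W_{n+1}x-W_nx\|\le b^{n+1}\|T_{n+1}x-x\|$, we have

$$\|W_nx-Wx\|\le\frac{2b^{n+1}}{1-b}\|x-z\|.\tag{2.2}$$

**Theorem 2.1** ([8]). *If $0\le\beta_n\le1$, $\beta_n\to0$, $\sum\beta_n=\infty$ and $\sum|\beta_{n+1}-\beta_n|<\infty$, then (1.1) converges strongly to the solution of (P).*

Our convergence results require the following stronger condition.

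**(B)** $0<\beta_n\le1$, $\beta_n\to0$, and $1/\beta_{n+1}-1/\beta_n$ is nonincreasing with limit less than $2\gamma$.

It holds for $\beta_n=n^{-p}$ with $0<p<1$, and for $\beta_n=1/n$ if $\gamma>1/2$. The same bound $1/2$ occurs for Cesàro means of fractional order in $L^2$; see [3].

A cone $K\subset H$ is *self-dual* if $K=\{x:\langle x,y\rangle\ge0\text{ for all }y\in K\}$. We write $x\le y$ if $y-x\in K$. A mapping $T$ is *order preserving* if $x\le y$ implies $Tx\le Ty$. If all $T_n$ are order preserving, so is $W$.

Let $P_K$ be the metric projection, and put $x^\pm=P_K(\pm x)$ and $|x|=x^++x^-$. Moreau's decomposition [2] gives $x=x^+-x^-$ and $\langle x^+,x^-\rangle=0$. Thus $\pm x\le|x|$ and $\||x|\|=\|x\|$.

Following the definition of noncommutative maximal norms (see [6]), for $X\subset H$ we put

$$M(X)=\inf\{\|h\|:-h\le x\le h\text{ for all }x\in X\}.$$

We say that $x_n\to z$ *in order* if $M\{x_n-z:n\ge N\}\to0$. In $L^2$ with its usual cone, $M(X)=\|\sup_{x\in X}|x|\|$ for countable $X$. There, order convergence means almost everywhere convergence with a majorant in $L^2$.

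**Lemma 2.1.** *The infimum defining $M(X)$ is attained if it is finite, and $M(X)$ is the supremum of $M$ over the finite subsets of $X$. Moreover,*

$$M\{x\}=\|x\|,\qquad M(X+Y)\le M(X)+M(Y),\qquad M\Big(\bigcup_jX_j\Big)^2\le\sum_jM(X_j)^2.$$

*Proof.* The first two assertions follow from weak compactness of bounded closed convex sets. If $\pm x\le h$, then $\|h\|^2-\|x\|^2=\langle h-x,h+x\rangle\ge0$, so $M\{x\}=\|x\|$. Subadditivity is clear.

For $h,k\in K$, put $d=(k-h)^+$. Then $h+d\ge h$, $h+d\ge k$ and $\langle k-h,d\rangle=\|d\|^2$. Hence

$$\|h+d\|^2=\|h\|^2+2\langle k,d\rangle-\|d\|^2\le\|h\|^2+\|k\|^2.$$

This proves the last inequality for finite unions, and therefore for countable unions. □

For a bounded operator $L$, let $s_k(L)=\inf\{\|L-V\|:\operatorname{rank}V<k\}$. If $L$ is compact, these are its singular values. The *Macaev ideal* consists of the operators with $\|L\|_\omega=\sum_ks_k(L)/k<\infty$. They are all compact.

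**Lemma 2.2.** *Let $y_i\in H$ and $a_i\in[0,\delta^2]$ satisfy $\|y_i\|\le\delta$ and $\|y_i-y_{i'}\|^2\le|a_i-a_{i'}|$ for all $i,i'$. If $L$ is in the Macaev ideal, then $M\{Ly_i\}\le C\delta\|L\|_\omega$, where $C$ is an absolute constant.*

*Proof.* We may take $\delta=1$. Divide $[0,1]$ into $2^j$ dyadic intervals. For each interval containing some $a_i$, select one such index. Let $y_i^{(j)}$ be the vector selected for the interval containing $a_i$. Then

$$y_i=y_i^{(0)}+\sum_{j=1}^m\big(y_i^{(j)}-y_i^{(j-1)}\big)+r_i,\qquad\|r_i\|\le2^{-m/2}.$$

As $i$ varies, the $j$th difference takes at most $2^j$ values, each of squared norm at most $2^{1-j}$.

Write $L=\sum_ks_k\langle\cdot,v_k\rangle w_k$ with orthonormal systems $\{v_k\}$, $\{w_k\}$, and put $V_n=\sum_{k\le n}\langle\cdot,v_k\rangle w_k$. Then $\|V_n\|\le1$ and $\pm V_nr_i\le2^{-m/2}\sum_{k\le n}|w_k|$. With $m=\lceil2\log_2n\rceil$, Lemma 2.1 gives

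$$M\{V_ny_i\}\le1+\sqrt2\,m+n2^{-m/2}\le C\sum_{k\le n}\frac1k.$$

Since $L=\sum_n(s_n-s_{n+1})V_n$, we finish by adding the corresponding majorants. □

## 3. Strongly positive operators and order preserving mappings

Let $A$ be $\gamma$-strongly positive and let $z$ solve (P). Put

$$\xi=Az-u,\qquad R=\|x_1-z\|+\|\xi\|,\qquad t_*=\frac1{4\|A\|}.$$

The letter $C$ denotes constants depending only on $\gamma$, $\|A\|$, $b$ and $\{\beta_n\}$. For $0\le t\le t_*$, define

$$S_tx=tu+(I-tA)Wx,\qquad\varphi(t,x)=f(Wx)-\frac t2\|AWx-u\|^2.$$

**Lemma 3.1.** *For $s,t\in[0,t_*]$ and $x,y\in H$,*

$$\|S_tx-S_sy\|^2\le(1-\gamma t)(1-\gamma s)\|x-y\|^2-2(t-s)\big(\varphi(t,x)-\varphi(s,y)\big).$$

*Proof.* Put $d=Wx-Wy$, $g=AWx-u$ and $g'=AWy-u$. Then $S_tx-S_sy=d-(tg-sg')$. Self-adjointness gives $\langle g+g',d\rangle=2(f(Wx)-f(Wy))$. Hence

$$2\langle tg-sg',d\rangle=(t+s)\langle Ad,d\rangle+2(t-s)(f(Wx)-f(Wy)).$$

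We also have

$$\|tg-sg'\|^2=ts\|Ad\|^2+(t-s)(t\|g\|^2-s\|g'\|^2).$$

Therefore

$$\|S_tx-S_sy\|^2=\langle(I-tA)d,(I-sA)d\rangle-2(t-s)(\varphi(t,x)-\varphi(s,y)),$$

and the assertion follows. □

For $t>0$, let $z_t$ be the fixed point of the contraction $S_t$. Put $z_0=z$ and $E(t)=\varphi(t,z_t)$. Lemma 3.1 gives

$$\|z_t-z_s\|^2\le\frac2\gamma\Big(1-\frac st\Big)(E(s)-E(t))\qquad(0\le s<t\le t_*).\tag{3.1}$$

So $E$ is nonincreasing. If $t_*\ge t_0\ge\dots\ge t_m>0$, then $1-s/t\le\log(t/s)$ and the Schwarz inequality yield

$$\Big(\sum_{i=1}^m\|z_{t_i}-z_{t_{i-1}}\|\Big)^2\le\frac2\gamma\log\frac{t_0}{t_m}\,\big(E(t_m)-E(t_0)\big).\tag{3.2}$$

**Lemma 3.2.** *If $\varphi(t,g)\le f(z)$, then $\|Wg-z\|\le5\|\xi\|/\gamma$ and $f(z)-\varphi(t,g)\le2\|\xi\|^2/\gamma$. If $t_i\to0$, $\varphi(t_i,g_i)\le f(z)$ and $g_i-S_{t_i}g_i\to0$, then $Wg_i\to z$.*

*Proof.* Put $d=Wg-z$. Expanding $f$ at $z$ and using $\frac t2\|\xi+Ad\|^2\le t\|\xi\|^2+\frac14\langle Ad,d\rangle$, we get

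$$\varphi(t,g)-f(z)\ge\langle\xi,d\rangle+\frac\gamma4\|d\|^2-t\|\xi\|^2.\tag{3.3}$$

Since $\gamma t\le1/4$, both bounds follow.

In the second assertion, $y_i=Wg_i$ is therefore bounded. Hence $g_i-y_i\to0$ and $y_i-Wy_i\to0$. Demiclosedness and (2.1) give $\liminf\langle\xi,y_i-z\rangle\ge0$. Now (3.3) gives $y_i\to z$. □

Applying this lemma to $z_t$, we obtain

$$0\le E(0)-E(t)\le2\|\xi\|^2/\gamma,\qquad\lim_{t\downarrow0}E(t)=E(0).\tag{3.4}$$

The next lemma will be used for the scalar part of $A$. Its majorants solve successive obstacle problems, like the réduite of potential theory.

**Lemma 3.3.** *Suppose that $W$ and $I-tA$, $0\le t\le t_*$, are order preserving. Then $M\{z_s-z:0<s\le t\}$ is at most $14\|\xi\|/\gamma$ and tends to $0$ as $t\downarrow0$.*

*Proof.* Let $0=t_0<t_1<\dots<t_m\le t$. Put $g_0=z$, and let $g_i$ be the fixed point of the contraction

$$g\mapsto g_{i-1}+(S_{t_i}g-g_{i-1})^+.$$

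The vectors $d_i=g_i-g_{i-1}$ and $r_i=g_i-S_{t_i}g_i$ are the positive and negative parts of $S_{t_i}g_i-g_{i-1}$. With $r_0=0$, we have $\langle d_i,r_i\rangle=0$ and $\langle d_i,r_{i-1}\rangle\ge0$. Thus

$$\|S_{t_i}g_i-S_{t_{i-1}}g_{i-1}\|^2=\|d_i-(r_i-r_{i-1})\|^2\ge\|d_i\|^2+\|r_i-r_{i-1}\|^2.$$

By Lemma 3.1,

$$\|r_i-r_{i-1}\|^2\le2(t_i-t_{i-1})\big(\varphi(t_{i-1},g_{i-1})-\varphi(t_i,g_i)\big).$$

Consequently $\varphi(t_m,g_m)\le f(z)$. The Schwarz inequality and Lemma 3.2 then give $\|r_m\|^2\le4t\|\xi\|^2/\gamma$.

The contraction $S_{t_i}$ is order preserving and $S_{t_i}g_i\le g_i$. Iterating it gives $z_{t_i}\le g_i\le g_m$. Put $y=Wg_m$. Then $y\ge z$ and

$$z_{t_i}-z\le S_{t_i}g_m-z=y-z-t_i(Ay-u)\le h:=y-z+t|Ay-u|.$$

By Lemma 3.2, $\|h\|\le7\|\xi\|/\gamma$, and $\|h\|\to0$ as $t\downarrow0$, uniformly in the choice of the $t_i$.

The same argument for the self-dual cone $-K$ gives $h'\in K$ with $z_{t_i}-z\ge-h'$ and the same estimates. Thus $\pm(z_{t_i}-z)\le h+h'$, and Lemma 2.1 completes the proof. □

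Next we compare (1.1) with the path $z_t$. Here neither $A$ nor the $T_n$ need respect the order. Put $\ell_n=1/\beta_n$ and $I_k=\{n:2^k\le\ell_n<2^{k+1}\}$.

**Lemma 3.4.** *Assume (B). There is $j_0\ge1$, depending only on $\gamma$, $\|A\|$ and $\{\beta_n\}$, such that $2^{-j_0}\le t_*$, the sets $I_k$ with $k\ge j_0$ are nonempty, and*

$$\sum_{k\ge j_0}M\{x_n-z_{2^{-k}}:n\in I_k\}^2\le CR^2.$$

*Proof.* The numbers $d_n=\ell_{n+1}-\ell_n$ are positive and nonincreasing, and $\beta_{n+1}/\beta_n\to1$. Choose $r>\lim d_n$, $\eta\in(0,1/2]$ and $\sigma$ with $(1+\eta)r<\sigma<2\gamma$. Put

$$\kappa=\sigma-(1+\eta)r,\quad\varepsilon=\gamma-\frac\sigma2,\quad\theta=\frac{1-\eta}2,\quad w_n=\ell_n^{1+\eta},\quad n_j=\min\{n:\ell_n\ge2^j\}.$$

Take $j_0\ge1$ so large that $2^{j_0}\ge\max\{r,1/t_*\}$, $n_{j_0}\ge2$, and

$$d_n\le r,\qquad(1+\varepsilon\beta_n)(1-\gamma\beta_{n+1})^2\le1-\sigma\beta_n\qquad(n\ge n_{j_0}-1).$$

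Then $I_k=\{n_k,\dots,n_{k+1}-1\}\ne\emptyset$ for $k\ge j_0$.

Let $N\ge n_{j_0}$. For $n\ge N$, Bernoulli's inequality gives $w_n(1-\sigma\beta_n)\le w_{n-1}-\kappa\ell_n^\eta$. So if $a_n\ge0$ and $a_{n+1}\le(1-\sigma\beta_n)a_n+a_n'$ for $n\ge N$, then

$$w_ma_{m+1}+\kappa\sum_{n=N}^m\ell_n^\eta a_n\le w_{N-1}a_N+\sum_{n=N}^mw_na_n'.\tag{3.5}$$

If nonnegative numbers satisfy $v_{n+1}\le(1-\gamma\beta_n)v_n+v_n'$, then $v_{n+1}^2\le(1-\sigma\beta_n)v_n^2+(1+\ell_n/\varepsilon)(v_n')^2$. Hence

$$\sum_{n\ge N}\ell_n^\eta v_n^2\le C\Big(w_{N-1}v_N^2+\sum_{n\ge N}\ell_n^{2+\eta}(v_n')^2\Big).\tag{3.6}$$

Write $\zeta_n=\|z_{\beta_{n+1}}-z_{\beta_n}\|$ and $E_k=E(2^{-k})$. For $k\ge j\ge j_0$, put

$$V_j=\sum_{n\in I_j}\ell_n\zeta_n^2,\qquad P_{j,k}=\big((k-j+3)(E_{k+3}-E_j)\big)^{1/2},\qquad Q_j=\sum_{i\ge0}2^{-\theta i}P_{j,j+i}.$$

By (3.1), $\ell_n\zeta_n^2\le C(E(\beta_{n+1})-E(\beta_n))$. By (3.4), $\sum_jP_{j,j+i}^2\le C(i+3)^2R^2$. Using Minkowski's inequality, we obtain

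$$\sum_{j\ge j_0}(V_j+Q_j^2)\le CR^2.\tag{3.7}$$

For each $j\ge j_0$, we define a sequence that follows the path up to time $n_j$ and is iterated afterwards:

$$y_n^j=z_{\beta_n}\quad(n_{j_0}\le n\le n_j),\qquad y_{n+1}^j=S_{\beta_n}y_n^j\quad(n\ge n_j).$$

*Step 1.* We show that

$$2^{j(1-\eta)}\sum_{n\ge n_j}\ell_n^\eta\|y_{n+1}^j-y_n^j\|^2\le CQ_j^2.\tag{3.8}$$

Fix $j$, and write $N=n_j$, $y_n=y_n^j$, $D_n=\|y_{n+1}-y_n\|$ and $\varphi_n=\varphi(\beta_n,y_n)$. Then $D_N=0$ and $\varphi_N\ge E_j$. Lemma 3.1 gives

$$D_{n+1}^2\le(1-\sigma\beta_n)D_n^2+2(\beta_n-\beta_{n+1})(\varphi_{n+1}-\varphi_n).$$

By (3.5), with $\lambda_n=\ell_n^\eta d_n/(\ell_n+d_n)$,

$$w_mD_{m+1}^2+\kappa\sum_{n=N}^m\ell_n^\eta D_n^2\le2\sum_{n=N}^m\lambda_n(\varphi_{n+1}-\varphi_n).\tag{3.9}$$

The function $\ell^\eta d/(\ell+d)$ increases in $d$ and decreases in $\ell\ge d$. So $\{\lambda_n\}$ is nonincreasing. Also $\lambda_{n_k}\le r2^{-2\theta k}$.

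Let $n\in I_k$ with $k\ge j$, and put $a=2^{-k-3}$. Then $a<\beta_{n+1}/2$. By Lemma 3.1,

$$2(\beta_{n+1}-a)(\varphi_{n+1}-E_{k+3})\le\|y_{n+1}-z_a\|^2-\|y_{n+2}-z_a\|^2\le2\|y_{n+1}-z_a\|D_{n+1}.$$

Since $\|y_{i+1}-z_{\beta_{i+1}}\|\le\|y_i-z_{\beta_i}\|+\zeta_i$, (3.2) gives

$$\|y_{n+1}-z_a\|\le\sum_{i=N}^n\zeta_i+\|z_{\beta_{n+1}}-z_a\|\le CP_{j,k}.$$

Fix $m'\ge N$ and put $X=\max_{N\le n\le m'}w_n^{1/2}D_{n+1}$. For $n\in I_k$ with $n\le m'$, we have $\ell_{n+1}D_{n+1}\le4\cdot2^{\theta k}X$. Therefore

$$\varphi_{n+1}-\varphi_N\le P_{j,k}^2+C2^{\theta k}P_{j,k}X.$$

For $m\le m'$, the sum on the right of (3.9) equals

$$\sum_{n=N}^{m-1}(\lambda_n-\lambda_{n+1})(\varphi_{n+1}-\varphi_N)+\lambda_m(\varphi_{m+1}-\varphi_N).$$

The coefficients are nonnegative, and those with index in $I_k$ add up to at most $\lambda_{n_k}$. Thus the right side of (3.9) is at most $C(2^{-2\theta j}Q_j^2+2^{-\theta j}Q_jX)$. Taking the maximum over $m$ gives $X\le C2^{-\theta j}Q_j$. Substituting this back and letting $m'\to\infty$, we get (3.8).

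*Step 2.* Put $\delta_n^j=y_n^j-y_n^{j+1}$. Then $\delta_{n_j}^j=0$ and

$$\|\delta_{n+1}^j\|\le(1-\gamma\beta_n)\|\delta_n^j\|+\zeta_n1_{I_j}(n)\qquad(n\ge n_j).$$

The increments of $y^{j+1}$ on $I_j$ have norms $\zeta_n$. So (3.6) and (3.8) give

$$G_j^2:=2^{-j\eta}\sum_{n\ge n_j}\ell_n^\eta\big(2^{-j}\|\delta_n^j\|^2+2^j\|\delta_{n+1}^j-\delta_n^j\|^2\big)\le C(V_j+Q_j^2+Q_{j+1}^2).$$

Let $k\ge j$, and cut $\{n\ge n_k\}$ into intervals $J$ of $2^j$ integers. In each $J$, choose $m$ with $\|\delta_m^j\|$ minimal. Then $\pm\delta_n^j\le|\delta_m^j|+\sum_{i\in J}|\delta_{i+1}^j-\delta_i^j|$ for $n\in J$. Hence

$$M\{\delta_n^j:n\in J\}^2\le2\sum_{i\in J}\big(2^{-j}\|\delta_i^j\|^2+2^j\|\delta_{i+1}^j-\delta_i^j\|^2\big).$$

By Lemma 2.1, $M\{\delta_n^j:n\ge n_k\}\le\sqrt2\,2^{-(k-j)\eta/2}G_j$.

For $n\in I_k$ we have $y_n^{j_0}-z_{\beta_n}=\sum_{j=j_0}^k\delta_n^j$. Young's convolution inequality and (3.7) now yield

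$$\sum_{k\ge j_0}M\{y_n^{j_0}-z_{\beta_n}:n\in I_k\}^2\le CR^2.$$

*Step 3.* Adding the absolute values of successive increments and using (3.2), we get

$$M\{z_{\beta_n}-z_{2^{-k}}:n\in I_k\}^2\le C(E_{k+1}-E_k).$$

These bounds sum to at most $CR^2$.

Finally, $\|y_n^{j_0}-z\|\le CR$ by Step 2, (3.1) and (3.4). So (2.2) gives

$$\|x_{n+1}-y_{n+1}^{j_0}\|\le(1-\gamma\beta_n)\|x_n-y_n^{j_0}\|+Cb^nR.$$

The identity $x_{n+1}-z=(I-\beta_nA)(W_nx_n-z)-\beta_n\xi$ shows that

$$\|x_n-z\|\le CR\qquad(n\le n_{j_0}).\tag{3.10}$$

Since $\ell_n=O(n)$, (3.6) gives $\sum_{n\ge n_{j_0}}\|x_n-y_n^{j_0}\|^2\le CR^2$. We combine the three estimates by Lemma 2.1. □

## 4. Main theorems

For $c\in[\gamma,\|A\|]$ and $J\ge0$, put

$$s_k=s_k(A-cI),\qquad\Lambda(J)=1+\sum_{1\le k\le J}\frac{s_k}k.$$

**Theorem 4.1.** *Let $H$ be a real Hilbert space ordered by a self-dual cone. Let $T_1,T_2,\dots$ be order preserving nonexpansive mappings with a common fixed point. Let $A$ be $\gamma$-strongly positive, let $c\in[\gamma,\|A\|]$, and assume (B). Then the sequence (1.1) and the solution $z$ of (P) satisfy*

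$$M\{x_n-z:n\le N\}\le C\,\Lambda\big(\log_2(1/\beta_N)\big)\big(\|x_1-z\|+\|Az-u\|\big)$$

*for all $N$, where $C$ depends only on $\gamma$, $\|A\|$, $b$ and $\{\beta_n\}$. If $A-cI$ is in the Macaev ideal, then $x_n\to z$ in order.*

*Proof.* Put $L=A-cI$. Let $Z_t(v)$ be the path of Section 3 with $(A,u)$ replaced by $(cI,v)$. For $t>0$, it is the fixed point of $x\mapsto tv+(1-tc)Wx$. Iterating this contraction shows that $Z_t$ is order preserving.

With $v_t=u-LWz_t$, we have $z_t=Z_t(v_t)$. For $t=0$ this follows from (2.1), because $cz-v_0=\xi$.

Let $\mathcal T\subset(0,t_*]$, and suppose that $\pm L(Wz_t-z)\le h$ for $t\in\mathcal T$. Then

$$Z_t(v_0-h)\le z_t\le Z_t(v_0+h)\qquad(t\in\mathcal T).$$

Since $\|Z_0(v_0\pm h)-z\|\le\|h\|/c$, we obtain

$$M\{z_t-z:t\in\mathcal T\}\le\frac{2\|h\|}c+\sum_\pm M\{Z_t(v_0\pm h)-Z_0(v_0\pm h):t\in\mathcal T\}.\tag{4.1}$$

We also have $\|cZ_0(v_0\pm h)-(v_0\pm h)\|\le\|\xi\|+2\|h\|$. By Lemma 3.3 for $cI$, the right side of (4.1) is at most $C(\|\xi\|+\|h\|)$.

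It remains to find $h$. By (3.1), the vectors $Wz_t-z$ with $t\le\tau$ satisfy the hypothesis of Lemma 2.2, with

$$a_t=\frac2\gamma(E(0)-E(t)),\qquad\delta^2=a_\tau.$$

Let $J=\log_2\ell_N$ and $\mathcal T=\{2^{-k}:j_0\le k\le J\}$. Let $P$ be the orthogonal projection onto the span of $\{Wz_t-z:t\in\mathcal T\}$. Then $LP$ has rank at most $J$ and $s_k(LP)\le s_k$, so $\|LP\|_\omega\le\Lambda(J)$. Lemma 2.2 and (3.4) provide $h$ with $\|h\|\le C\Lambda(J)\|\xi\|$. The maximal inequality now follows from (4.1), Lemma 3.4 and (3.10).

Suppose that $\|L\|_\omega<\infty$. For each $\tau$, Lemma 2.2 provides an $h$ that serves all $t\le\tau$ and has $\|h\|\le C\|L\|_\omega a_\tau^{1/2}$. By (4.1) and Lemma 3.3,

$$\lim_{\tau'\downarrow0}M\{z_t-z:0<t\le\tau'\}\le C\|L\|_\omega a_\tau^{1/2}.$$

The right side tends to $0$ with $\tau$ by (3.4). Lemmas 3.4 and 2.1 then give $x_n\to z$ in order. □

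For the rest of this section, $H$ is separable and infinite dimensional, and $c$ is a point of the essential spectrum of $A$. Then $\Lambda$ is bounded if and only if $A$ is a scalar plus an operator in the Macaev ideal. Constants may now depend on $A$ and the weights. For $0<t\le1$, let $\chi_t$ be the characteristic function of $(0,t)$.

**Lemma 4.1.** *Suppose that $\Lambda$ is unbounded. Then $H$ can be identified with $L^2(0,3)$ by a unitary operator in such a way that, for some bounded linear map $p:L^2(0,1)\to H$ and some $C_0,\delta>0$, the following hold.*

(i) *$p(\psi)=\psi$ on $(0,1)$, and $Ap(\psi)=0$ outside $(0,1)$.*

(ii) *$|Ap(\chi_t)|\le C_0$ for all $t$, and $p(\chi_1)=0$ on $(1,2)$.*

(iii) *For every integer $q\ge1$, $\max_{1\le m\le q}p(\chi_{m/q})\ge\delta\Lambda(q)-C_0$ almost everywhere on $(5/4,7/4)$.*

*Proof.* Put $B=A^{-1}$. We first find an orthonormal system $\{e_n,e_n'\}$ such that

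$$Be_n=\mu_ne_n+\nu_ne_n',\qquad\nu_n\ge\delta_0s_{an}\quad(n\ge1),\tag{4.2}$$

where $\delta_0>0$, $a\ge3$ is an integer, and $\{\mu_n\}$, $\{\nu_n\}$ have bounded variation.

Suppose first that $B'=B-c^{-1}I$ is compact. Since $A-cI=-cAB'$, it has infinite rank, and $s_k\le c\|A\|s_k(B')$. Order its eigenvalues of each sign by decreasing modulus, and choose orthonormal eigenvectors $\phi_n,\phi_n'$ as follows.

- If both signs occur infinitely often, use the $n$th positive and the $n$th negative eigenvalue. Their distance is at least $s_{2n}(B')$.
- If one sign occurs only $m$ times, let $\lambda_1,\lambda_2,\dots$ be the eigenvalues of the other sign. Use $\lambda_{2n}$ and $\lambda_{k_n}$, where the $k_n$ are strictly increasing odd integers with $|\lambda_{k_n}|\le|\lambda_{2n}|/2$. Their distance is at least $s_{2n+m}(B')/2$.

In both cases the two sequences of eigenvalues are monotone. So (4.2) holds for $e_n=(\phi_n+\phi_n')/\sqrt2$ and $e_n'=\pm(\phi_n-\phi_n')/\sqrt2$.

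If $B'$ is not compact, the essential spectrum of $B$ contains two points $c_1<c_2$. Put $\varepsilon_n=2^{-n-3}(c_2-c_1)$. Inductively choose unit vectors $\phi_n,\phi_n'$ in the spectral subspaces of $B$ for the $\varepsilon_n$-neighborhoods of $c_1,c_2$, orthogonal to $e_i,Be_i,B^2e_i$ for all $i<n$. Put

$$e_n=\frac{\phi_n+\phi_n'}{\sqrt2},\quad\mu_n=\langle Be_n,e_n\rangle,\quad\nu_n=\|Be_n-\mu_ne_n\|,\quad e_n'=\frac{Be_n-\mu_ne_n}{\nu_n}.$$

Then $|\mu_n-\frac{c_1+c_2}2|\le\varepsilon_n$ and $|\nu_n-\frac{c_2-c_1}2|\le2\varepsilon_n$. The system is orthonormal, so (4.2) holds again.

Keep the first pair, with new index $0$, and the pairs of index $2n$, with new index $n$. This preserves (4.2), with $2a$ in place of $a$, and leaves an infinite dimensional orthogonal complement. We can therefore identify $H$ with $L^2(0,3)$ so that $e_0=1_{(0,1)}$, $e_0'=1_{(2,3)}$, and

$$e_n(\omega)=\sqrt2\cos n\pi\omega,\qquad e_n'(1+\omega)=\sqrt2\sin n\pi\omega\qquad(n\ge1,\ 0<\omega<1),$$

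these functions being zero elsewhere.

Since $1/\|A\|\le\mu_n\le1/\gamma$, the sequences $1/\mu_n$ and $\rho_n=\nu_n/\mu_n$ have bounded variation. Define

$$p(\psi)=\psi+\sum_{n\ge0}\rho_n\langle\psi,e_n\rangle e_n'.$$

By (4.2), $Ap(\psi)=\sum_n\mu_n^{-1}\langle\psi,e_n\rangle e_n$. This proves (i). The partial sums of $\sum n^{-1}\sin n\theta$ are uniformly bounded, and hence so are those of the cosine series of the $\chi_t$. Summation by parts bounds $Ap(\chi_t)$ uniformly. Also $p(\chi_1)=e_0+\rho_0e_0'$. This proves (ii).

For almost every $\omega\in(0,1)$,

$$p(\chi_t)(1+\omega)=\Phi(t-\omega)-\Phi(t+\omega),\qquad\Phi(s)=\sum_{n\ge1}\frac{\rho_n}{\pi n}\cos n\pi s.$$

Let $0<|s|\le1$. The partial sums of $\sum_{n>1/(3|s|)}n^{-1}\cos n\pi s$ are bounded by $3|s|/|\sin(\pi s/2)|\le3$. By summation by parts, the corresponding tail of $\Phi(s)$ is uniformly bounded. In the remaining terms, $\cos n\pi s\ge1/2$. As $\Phi$ is even and $2$-periodic, it is bounded on $[1/4,7/4]$. For $0<|s|\le1/q$, we get

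$$\Phi(s)\ge\frac{\gamma\delta_0}{2\pi}\sum_{n\le q/3}\frac{s_{an}}n-C\ge\frac{\gamma\delta_0}{2\pi}\sum_{a\le k\le q}\frac{s_k}k-C.$$

For almost every $\omega\in(1/4,3/4)$, some $t=m/q$ satisfies $0<|t-\omega|\le1/q$. This proves (iii). □

In this realization, put $u=-C_0\chi_1$ and

$$D(\psi)=\{x:x\ge\psi\text{ almost everywhere on }(0,1)\}.$$

The projection $P_\psi$ onto $D(\psi)$ replaces $x$ by $\max\{x,\psi\}$ on $(0,1)$, so it is order preserving. If $\psi$ is a convex combination of $0$ and functions $\chi_t$, then (i) and (ii) give

$$0\le Ap(\psi)-u\le2C_0\chi_1.\tag{4.3}$$

By (i) and (2.1), $p(\psi)$ is then the minimizer of $f$ on $D(\psi)$.

**Theorem 4.2.** *Let $A$ be a $\gamma$-strongly positive operator on a separable infinite dimensional real Hilbert space $H$, and assume (B). The following are equivalent.*

(1) *$A$ is a scalar plus an operator in the Macaev ideal.*

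(2) *For every self-dual cone, all order preserving nonexpansive $T_1,T_2,\dots$ with a common fixed point, and all $u,x_1\in H$, the sequence (1.1) converges in order to the solution of (P).*

(3) *For every unitary identification of $H$ with an $L^2$ space, and all such data for its usual order, the sequence (1.1) converges almost everywhere.*

*If (1) fails, then for any step sizes allowed in Theorem 2.1 there are an identification with $L^2(0,3)$, a vector $u$ and obstacle projections $T_n$ with a common fixed point such that $\limsup_nx_n=\infty$ almost everywhere on $(5/4,7/4)$.*

*Proof.* Theorem 4.1 gives (1) ⇒ (2), and (2) ⇒ (3) is clear. It remains to prove the last assertion.

Use Lemma 4.1, and choose $q_i$ with $\delta\Lambda(q_i)-C_0\ge4^i$. List the functions

$$(1-2^{1-i})\chi_1+2^{-i}\chi_{k/q_i}\qquad(i\ge1,\ 1\le k\le q_i)$$

in lexicographic order as $\psi_1\le\psi_2\le\dots\le\chi_1$. By (ii) and (iii), $\limsup_mp(\psi_m)=\infty$ almost everywhere on $(5/4,7/4)$.

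Fix any $x_1$. We choose $1=k_1<k_2<\cdots$ inductively and put $T_n=P_{\psi_m}$ for $k_m\le n<k_{m+1}$. Given $k_1,\dots,k_m$, put provisionally $T_n=P_{\psi_m}$ for all $n\ge k_m$. The common fixed point set is then $D(\psi_m)$. By Theorem 2.1, the resulting sequence converges strongly to $p(\psi_m)$. Choose $k_{m+1}>k_m$ with

$$\|x_{k_{m+1}}-p(\psi_m)\|\le2^{-m}.$$

This iterate involves only the $T_n$ with $n<k_{m+1}$, so later choices do not change it.

All the $T_n$ fix $\chi_1$. The errors above are summable in norm, so they tend to $0$ almost everywhere. Hence $\limsup_nx_n=\infty$ almost everywhere on $(5/4,7/4)$. □

**Theorem 4.3.** *Under the assumptions of Theorem 4.2, let $c$ belong to the essential spectrum of $A$. Let $\Gamma_N$ be the least constant such that*

$$M\{x_n-z:n\le N\}\le\Gamma_N\big(\|x_1-z\|+\|Az-u\|\big)$$

*for all cones and data as in (2). Then there is $C>0$, independent of $N$, such that*

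$$C^{-1}\Lambda\big(\log_2(1/\beta_N)\big)\le\Gamma_N\le C\Lambda\big(\log_2(1/\beta_N)\big).$$

*Proof.* The upper bound is Theorem 4.1. Taking $T_n=I$ and $u=0$ shows that $\Gamma_N\ge1$. So we may assume that $\Lambda$ is unbounded and $N$ is large.

Use Lemma 4.1 with $u=-C_0\chi_1$. Put $J=\log_2\ell_N$, $q=\lceil J^{1/3}\rceil$, $\varepsilon=4^{-q}$, $\psi_m=\chi_{m/q}$ and $p_m=p(\psi_m)$. Define

$$T_1=I+\sum_{i=1}^q\varepsilon^i(P_{\psi_i}-I),\qquad T_n=I\quad(n\ge2).$$

The mapping $T_1$ is a convex combination of order preserving nonexpansive mappings, and $F(T_1)=D(\chi_1)$. Thus $z=p_q$. Take $x_1=z$, so that $R\le2C_0$.

Fix $m\le q$. Put $t=t_m=2^{-q(2m+1)}$, $d=z_t-p_m$ and $r_i=P_{\psi_i}z_t-z_t$. The equation $z_t=S_tz_t$ reads

$$t(AWz_t-u)=Wz_t-z_t=\alpha_1\sum_{i=1}^q\varepsilon^ir_i.\tag{4.4}$$

By (3.1) and (3.4), the vectors $z_t$, $Wz_t$ and $d$ are bounded independently of $q$ and $m$. Hence $\|Wz_t-z_t\|\le Ct$. Since $d\ge-r_m$ on $(0,1)$, (4.3) gives

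$$\langle AWz_t-u,d\rangle\ge\gamma\|d\|^2-2C_0\|r_m\|-Ct.$$

Where $r_i>0$, we have $d=\psi_i-\psi_m-r_i$. So $\langle r_i,d\rangle\le-\|r_i\|^2$ for $i\le m$, and $\langle r_i,d\rangle\le1/4$ for $i>m$. Taking the inner product of (4.4) with $d/t$, we obtain

$$\gamma\|d\|^2\le2C_0\|r_m\|-\alpha_12^q\|r_m\|^2+2^{-q}+Ct\le C2^{-q}.$$

By Lemma 2.1, $M\{z_{t_m}-p_m:m\le q\}\le C$.

For large $N$, we have $j_0\le q(2m+1)\le J$ for all $m\le q$. So the first index of each $I_{q(2m+1)}$ is at most $N$. Lemmas 3.4 and 4.1 give

$$2C_0\Gamma_N\ge M\{x_n-z:n\le N\}\ge M\{p_m-z:m\le q\}-C\ge\frac{\delta}{\sqrt2}\Lambda(q)-C'.$$

Finally, $\Lambda(J)\le\Lambda(q^3)\le\Lambda(q)+2s_q\log q\le3\Lambda(q)$. Together with $\Gamma_N\ge1$, this proves the lower bound. □

*Remark.* Let $\beta_n=n^{-p}$ with $0<p<1$. If the essential spectrum of $A$ has more than one point, then $\Gamma_N$ is of order $\log\log N$. If $s_k$ is of order $1/\log k$, then $\Gamma_N$ is of order $\log\log\log N$.

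*Remark.* The necessity in Theorem 4.2 concerns all orders at once. For one fixed order, (1) is sufficient but need not be necessary. Indeed, after decreasing $t_*$, the proof of Theorem 4.1 works with $cI$ replaced by any strongly positive $A_0$ such that $I-tA_0$ is order preserving for small $t$.

## 5. Applications

We apply the main theorems first to regularized image recovery, and then to an order that need not be a lattice order.

**Theorem 5.1.** *Let $T_1,T_2,\dots$ be order preserving nonexpansive mappings of $L^2(\mu)$ with a common fixed point. Let $G$ be a compact operator from $L^2(\mu)$ into a Hilbert space $H'$ with $\sum_ks_k(G)^2/k<\infty$. Let $y\in H'$, $c>0$ and $0<p<1$. Then, for every $x_1$, the sequence*

$$x_{n+1}=(1-cn^{-p})W_nx_n-n^{-p}G^*(GW_nx_n-y)$$

*converges almost everywhere to the minimizer of $\|Gx-y\|^2+c\|x\|^2$ on $\bigcap_nF(T_n)$, and $\sup_n|x_n|\in L^2(\mu)$.*

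*This applies whenever $s_k(G)=O((\log k)^{-a})$ with $a>1/2$. For $a=1/2$, the conclusion can fail.*

*Proof.* Apply Theorem 4.1 with $A=cI+G^*G$, $\gamma=c$ and $u=G^*y$. For the last assertion, take a positive compact $G$ on $H$ with $s_k(G)=(\log(k+1))^{-1/2}$, and use the identification of Lemma 4.1 for $A=cI+G^*G$. The vector $u=-C_0e_0$ is a combination of two eigenvectors of $G$ with nonzero eigenvalues, so $u=G^*y$ for some $y$. The proof of Theorem 4.2 then gives divergence. □

**Theorem 5.2.** *Let $\mathcal M$ be a von Neumann algebra with a faithful normal semifinite trace $\tau$. Let $H$ be the self-adjoint part of $L^2(\mathcal M,\tau)$, ordered by its positive cone. Under the assumptions of Theorem 4.1, with $A-cI$ in the Macaev ideal, (1.1) converges to $z$ bilaterally almost uniformly. That is, for every $\varepsilon>0$ there is a projection $e\in\mathcal M$ with $\tau(1-e)<\varepsilon$ and $\|e(x_n-z)e\|_\infty\to0$.*

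*Proof.* The positive cone is self-dual. By Theorem 4.1, there are $N_k$ and $h_k\ge0$ with $\|h_k\|\le4^{-k}$ and $\pm(x_n-z)\le h_k$ for $n\ge N_k$. Let $e_k$ be the spectral projection of $h_k$ for $[0,2^{-k}]$. Then $\tau(1-e_k)\le4^{-k}$. For large $m$, the projection $e=\bigwedge_{k\ge m}e_k$ satisfies $\tau(1-e)<\varepsilon$. For $k\ge m$ and $n\ge N_k$, we have $\pm e(x_n-z)e\le eh_ke\le2^{-k}e$. □
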